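# POLAR: Optimal In-client Conflict Resolution for Federated Multi-objective Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation that aligns a model with several objectives can save communication by letting each client resolve gradient conflicts itself and averaging the resulting updates. Sampling noise then makes the clients disagree. We determine how much of this disagreement *any* local rule can remove. With $C$ clients and $B$ samples per client, a server that pools the gradients can improve all $M$ objectives down to a Pareto-stationarity gap of order $(BC)^{-1/2}$. For in-client resolution, the optimal gap is $\Theta(B^{-1/2}C^{-1/6})$ when $M=2$. It is $B^{-1/2}\exp(-\Theta(\min\{B,\log^{1/2}C\}))$ when $M=3$, and $B^{-1/2}\exp(-\Theta(\min\{B^{1/2},\log^{1/3}C\}))$ for each fixed $M\ge4$. Thus linear speedup is impossible, and polynomial speedup is possible only for two objectives. The lower bounds hold for identically distributed clients in dimension two. The upper bounds are dimension-free and are attained by POLAR, a family of polynomial rules that can be estimated without bias.

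## 1 Introduction

Aligning a language model means raising several rewards at once, such as helpfulness, harmlessness and conciseness. A step that raises one may lower another. The multiple-gradient descent algorithm (MGDA; Désidéri, 2012) avoids this by combining the $M$ gradients into a direction along which every objective increases.

In federated training, the server can compute this direction at the cost of $M$ uploads per client (Yang et al., 2023) or of compression (Askin et al., 2025). Nourzad et al. (2025) proposed a cheaper design, FIRM, in which each client solves a regularized MGDA problem and the server only averages. They observed that noise alone makes the local solutions differ, and called this *multi-objective disagreement drift*. The variance term of their bound falls as $1/(CB)$. The drift term is proportional to $1/\sqrt B$ and does not fall with $C$. This could be a defect of one solver or a price of the architecture:

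> *If every client uses the best possible local rule, how much do additional clients help in resolving conflicts?*

Our **main theoretical contribution** answers this question for every fixed $M$. The *resolution* of an architecture is the smallest stationarity gap at which its update can reliably improve all objectives.

| Architecture | Optimal resolution | Limit as $C\to\infty$ |
|---|---|---|
| Server-side | $\Theta(B^{-1/2}C^{-1/2})$ | $0$ |
| In-client, $M=2$ | $\Theta(B^{-1/2}C^{-1/6})$ | $0$ |
| In-client, $M=3$ | $B^{-1/2}\exp(-\Theta(\min\{B,\log^{1/2}C\}))$ | $e^{-\Theta(B)}$ |
| In-client, $M\ge4$ | $B^{-1/2}\exp(-\Theta(\min\{B^{1/2},\log^{1/3}C\}))$ | $e^{-\Theta(\sqrt B)}$ |

The lower bounds assume nothing about the local rule, so no choice of regularizer, normalization or solver avoids them.

Our **second contribution** is **POLAR** (**POL**ynomial **A**verageable **R**esolution), which attains these rates. Memoryless stochastic MGDA has been analyzed with batches that grow polynomially in the target accuracy $1/\varepsilon$. POLAR has a conflict-free expected update with batch size $4$ for two objectives, $O(\log(1/\varepsilon))$ for three, and $O(\log^2(1/\varepsilon))$ for more. The last two orders are optimal.

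In summary, with two objectives, $C$ clients reduce the samples needed per client by a factor of order $C^{1/3}$. With three or more, the factor is $C^{o(1)}$.

**Other related works.** Appendix A discusses earlier work and credits the techniques we use.

## 2 Problem Formulation

**1) Federated Workflow.** At the current model $\theta\in\mathbb R^d$, each client $c\in[C]$ draws $B$ stochastic Jacobians $X=[x_1,\dots,x_M]\in\mathbb R^{d\times M}$. It uploads one vector $v_c$, and the server moves along $\bar v=\frac1C\sum_cv_c$.

**Definition 2.1 (In-client scheme).** An in-client scheme specifies, for each $d$ and $c$, a measurable rule that computes $v_c$ from the batch of client $c$ and a shared random seed independent of the data.

Rules may be discontinuous and may differ between clients. Aggregation weights and private randomness can be absorbed into them.

**2) Global Objective.** The objectives $J_1,\dots,J_M$ are to be maximized. Write $G=[g_1,\dots,g_M]$ for their Jacobian at $\theta$, and $\Gamma=G^\top G$. The Pareto-stationarity gap, or *margin*, is
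$$\mu(G)=\min_{\lambda\in\Delta_M}\|G\lambda\|=\max_{\|v\|\le1}\min_j\langle g_j,v\rangle ,$$
where $\Delta_M$ is the probability simplex.

**3) Performance Metric.** Stationarity alone does not measure conflict resolution. Optimizing a fixed weighted sum reaches it, possibly by sacrificing an objective. We therefore ask for the property that defines MGDA.

**Definition 2.2 (Resolution).** A scheme *resolves* $\varepsilon$ if, on every instance with $\mu(G)\ge\varepsilon$,
$$\Pr\big[\langle g_j,\bar v\rangle>0\text{ for all }j\big]\ge0.9 .$$
The infimum of the $\varepsilon$ resolved by some in-client scheme is $\varepsilon_M(B,C)$.

**Definition 2.3 (Drift floor).** A rule $v$ is *$\varepsilon$-safe* if there are $R,m>0$ such that $\|v\|\le R$ always, and $\mathbb E\langle g_j,v\rangle\ge m$ for all $j$ on every instance with $\mu(G)\ge\varepsilon$. The infimum of the $\varepsilon$ admitting such a rule is $\varepsilon_M(B,\infty)$.

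## 3 POLAR Algorithm

**1) Polynomial Directions.** Averaging removes variance but leaves bias, so we use directions that have unbiased estimators. A *polynomial direction* $V(G)$ is a linear combination of monomials
$$\langle g_{i_1},g_{i_2}\rangle\cdots\langle g_{i_{2q-1}},g_{i_{2q}}\rangle\,g_{i_{2q+1}} .$$
Its *degree* $n$ is the largest $2q+1$ that occurs. Its *weight* is the sum of the absolute values of its coefficients. Given independent block means $X^1,\dots,X^n$, let $\widehat V$ replace the $l$-th gradient in each monomial by the corresponding column of $X^l$. Then $\mathbb E\widehat V=V(G)$.

**2) Two Objectives.** The cubic direction
$$u_{ij}=\|g_i\|^2g_j-\langle g_i,g_j\rangle g_i$$
is orthogonal to $g_i$ and never harms objective $j$. Split the batch into four blocks of size $b=\lfloor B/4\rfloor$, with means $X^0,\dots,X^3$. Let $\hat u_{ij}$ be the estimator above, averaged over the six orderings of $X^1,X^2,X^3$. The *pilot* block $X^0$ supplies scales $\hat r_j=\|x_j^0\|+b^{-1/2}$. For a target $\varepsilon$ and a small absolute constant $\kappa_0$, the client sends
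$$v=\frac{\hat u_{12}}{\hat r_1^2\hat r_2}+\frac{\hat u_{21}}{\hat r_1\hat r_2^2}+\frac{\kappa_0\varepsilon^2}{\min_j\hat r_j^2}\Big(\frac{x_1^1}{\hat r_1}+\frac{x_2^1}{\hat r_2}\Big).\tag{1}$$

**3) Three or More Objectives.** Now the degree must grow with the accuracy. The client first uses its pilot to rescale the problem, so that the polynomial only has to resolve what the pilot cannot.

> **Algorithm 1: POLAR client rule for $M\ge3$**
>
> **Input:** a polynomial direction $V$ of degree at most $n$ (Lemma C.3) and a radius $\sigma$.
>
> 1. Form block means $X^0,\dots,X^n$ from blocks of size $b=\lfloor B/(n+1)\rfloor$.
> 2. Let $\mathcal K=\{y:\|y\|\le1,\ \langle x_i^0,y\rangle\ge-\sigma\ \forall i\}$ and $N_j=\sigma+\max_{y\in\mathcal K}\langle x_j^0,y\rangle$.
> 3. Let $W=\big(I+\sum_jx_j^0x_j^{0\top}/N_j^2\big)^{-1/2}$.
> 4. Compute $\widehat V$ from the rescaled columns $Wx_j^l/(2N_j)$, $l=1,\dots,n$.
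> 5. Send $v=W\widehat V$.

## 4 Theoretical Analysis

### 4.1 Theoretical Setup and Assumptions

**Assumption 4.1 (Sampling).** An *instance* is a distribution of $X$, in any dimension, with $\mathbb EX=G$ and $\|x_j\|\le1$ for all $j$. All $BC$ samples are drawn independently from it.

Clients are therefore homogeneous, and all disagreement comes from noise. Throughout, $\kappa$ and $K$ denote small and large positive constants that depend only on $M$ and may change between uses. The symbols $\lesssim$, $O$ and $\Theta$ hide such constants.

### 4.2 Results and Convergence Analysis

**Theorem 4.2 (Optimal in-client resolution).** *Let $B\ge4$ and $C\ge1$. Then*
$$\varepsilon_2(B,C)=\Theta\big(B^{-1/2}C^{-1/6}\big).$$
*For $M\ge3$,*
$$\frac{e^{-K\psi}}{\sqrt B}\le\varepsilon_M(B,C)\le\frac{Ke^{-\kappa\psi}}{\sqrt B},\qquad
\psi=\begin{cases}\min\{B,\ \log^{1/2}(eC)\},&M=3,\\ \min\{B^{1/2},\ \log^{1/3}(eC)\},&M\ge4.\end{cases}$$
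*The lower bounds hold with $d=2$. The upper bounds hold in every dimension, with the same deterministic rule at all clients.*

**Theorem 4.3 (Drift floor and convergence).** *For $B\ge4$, $\varepsilon_2(B,\infty)=0$. As $B\to\infty$,*
$$\varepsilon_3(B,\infty)=e^{-\Theta(B)},\qquad \varepsilon_M(B,\infty)=e^{-\Theta(\sqrt B)}\quad(M\ge4),$$
*and POLAR attains these floors.*

*Suppose also that Assumption 4.1 holds at every $\theta$, each $J_j$ is $L$-smooth, and $\sup J_1\le J_1(\theta_0)+\Delta$. Run $\theta_{t+1}=\theta_t+\alpha\bar v_t$ with fresh batches, an $\varepsilon$-safe rule and $\alpha\le m/(LR^2)$. Then the first time $\tau$ at which the margin is below $\varepsilon$ satisfies $\mathbb E\tau\le2\Delta/(\alpha m)$. For each $u>0$, with probability at least $1-Me^{-um/(\alpha R^2)}$, no objective falls more than $u$ below its initial value up to time $\tau$.*

**Proof:** See Appendix C for both theorems.

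**Remark 4.4 (Local steps, memory and many rounds).** The lower bounds extend to whole training runs. Take $J_j(\theta)=\langle g_j,\theta\rangle$, with noise that does not depend on $\theta$. Suppose each client's increments are functions of its own past gradient samples, and the server combines increments with fixed coefficients. Then the final displacement is the output of an in-client scheme, with $B$ equal to a client's total sample count. This covers FIRM's update, with or without weight smoothing, and local gradient tracking. So for $M\ge3$ and $C\le\mathrm{poly}(1/\varepsilon)$, improving all objectives at margin $\varepsilon$ takes $\varepsilon^{-2+o(1)}$ samples *per client*. A client training alone needs only $O(\varepsilon^{-2})$.

**Remark 4.5 (Policy gradients).** The hard instances arise from a bandit with four actions. Use features $\phi\in\{\pm e_1,\pm e_2\}$, a log-linear policy at $\theta=0$, and rewards $(1+\langle x_j,\phi\rangle)/2\in[0,1]$. The policy gradients are $g_j/4$, and an action with its rewards can be simulated from one sample $X$.

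**Comparing to Nourzad et al. (2025).** Their theorem bounds a weighted gradient norm for one local rule. It does not assert that all objectives improve, so its $1/(CB)$ variance term is consistent with Theorem 4.2. Our results show that no local rule extends this speedup to conflict resolution. They also show that, for fixed $M$, a floor that is polynomial in $1/B$ is avoidable.

**Proof Sketch.** For the lower bounds, we let the Jacobian depend on the biases of one or two coins. Each coordinate of the averaged update then agrees, up to small *relative* error, with a polynomial in the biases. Its degree is at most $B$, and its growth on a complex disc is $O(\sqrt C)$.

Two objectives can force three sign changes. This requires a cubic term that exceeds the noise, so $(\varepsilon\sqrt B)^3\gtrsim C^{-1/2}$. Now put $\Lambda\approx\log(1/(\varepsilon\sqrt B))$. Three objectives can force about $\Lambda$ zeros near the origin, and four can force about $\Lambda^2$. Each zero costs one unit of degree and a factor $e^{\Omega(\Lambda)}$ of growth, which yields both forms of $\psi$. For the upper bounds, we construct rational directions of matching degree and clear their positive denominators.

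## 5 Conclusion

In-client resolution has a statistical price that changes between two, three and four objectives. Linear speedup requires a mechanism outside this architecture, such as nonlinear processing at the server or weights adapted to global feedback. The two-objective rule (1) is simple. The rules for $M\ge3$ have large constants and serve to establish tightness; we make no empirical claims. The optimal rates when $M$ grows with $B$ and $C$ remain open.

## Appendix A. Related Work

**1) Federated Multi-Objective Optimization.** The closest work is Nourzad et al. (2025), which introduced the architecture and the drift studied here. Yang et al. (2023), Askin et al. (2025) and Zhao et al. (2026) prove stationarity rates. FedHV (Dehghanpour et al., 2026) sets common weights from reported objective values. Methods with server-side weights fall outside Definition 2.1.

**2) Stochastic MGDA.** Liu and Vicente (2019) identified the bias of mini-batch MGDA and controlled it with growing batches. Huang and Chen (2026) also use growing batches, and obtain per-iterate conflict-avoidance bounds for two objectives. Fernando et al. (2023) use memory instead. These works approximate the MGDA direction. We accept any common ascent direction, which strengthens the lower bounds and gives the upper bounds more freedom.

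**3) One-Shot Averaging.** Shamir et al. (2014) show that bias limits the averaging of local minimizers. Salehkaleybar et al. (2019) study one-shot learning with a general decoder at the server. Removing bias by clearing a denominator is the idea behind determinantal averaging (Dereziński and Mahoney, 2019). Unbiased estimation of an approximating polynomial is standard in functional estimation (Cai and Low, 2011).

**4) Rational Approximation.** Our step function and the logarithmic integral in Appendix D.2 come from Newman (1964). Combining rational sign tests into one polynomial follows Beigel et al. (1995). The three-objective obstruction is in the spirit of lower bounds for intersections of halfspaces (Minsky and Papert, 1969; Sherstov, 2013).

## Appendix B. Helpful Lemmas

**Lemma B.1 (Known inequalities).**

(a) *The mean of $b$ i.i.d. vectors in the unit ball has an error $E$ with $\mathbb E\|E\|^2\le1/b$. By McDiarmid's inequality, $\Pr[\|E\|\ge(1+t)/\sqrt b]\le e^{-t^2/2}$.*

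(b) *(Bonami, 1970.) If $f=\sum_A\hat f(A)\prod_{i\in A}\xi_i$ on the uniform cube and $p\ge2$, then $\|f\|_p^2\le\sum_A(p-1)^{|A|}\hat f(A)^2$.*

(c) *(Esseen, 1968.) For independent real $Y_c$, independent copies $Y_c'$, and $T>0$,*
$$\sup_u\Pr\Big[\Big|\sum_cY_c-u\Big|\le T\Big]\lesssim\Big(\sum_c\mathbb E\min\{1,(Y_c-Y_c')^2/T^2\}\Big)^{-1/2}.$$

**Lemma B.2 (Pairs).** *Let $D_{ij}=\|g_i\|^2\|g_j\|^2-\langle g_i,g_j\rangle^2$. Then*
$$\langle g_i,u_{ij}\rangle=0,\quad\langle g_j,u_{ij}\rangle=D_{ij},\quad\|u_{ij}\|=\|g_i\|\sqrt{D_{ij}},\quad\nabla_{g_j}D_{ij}=2u_{ij}.$$
*If $\langle g_i,g_j\rangle<0$, then $D_{ij}\ge\mu(G)^2\max\{\|g_i\|,\|g_j\|\}^2$.*

*Proof.* The identities follow by expansion. In the obtuse case, the point of the line through $g_i,g_j$ nearest the origin lies between them. Its norm is $\sqrt{D_{ij}}/\|g_i-g_j\|$, and this is at least $\mu(G)$. Finally, $\|g_i-g_j\|$ exceeds both norms. ∎

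**Lemma B.3 (Plug-in rule).** $\varepsilon_M(B,C)\lesssim B^{-1/2}$.

*Proof.* Let $v_c$ attain the margin of the client's batch mean, and let $E_c$ be the largest column error of that mean. Then $\langle g_j,v_c\rangle\ge\mu(G)-2E_c$ and $\mathbb EE_c\le\sqrt{M/B}$. Apply Markov's inequality to $\frac1C\sum_cE_c$. ∎

Applied to the pooled batch, Lemma B.3 gives the server-side rate $(BC)^{-1/2}$. That rate is optimal, because when all columns equal $\xi e_1$ for a random sign $\xi$, the server must determine the sign of $\mathbb E\xi$.

## Appendix C. Main Proof

### C.1 Lower Bounds in Theorem 4.2

Let $k\in\{1,2\}$. For $x\in[-1,1]^k$, let $P_x$ be the law of a $k\times B$ array of independent signs whose $i$-th row has mean $x_i$. Draw reference arrays $\xi_c\sim P_0$. For each test point $x$, draw $\xi_c^x\sim P_x$ maximally coupled with $\xi_c$, independently across clients. Put
$$r=B^{-1/2},\qquad\ell=\min\{B,\log(eC)\}.$$
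The next two lemmas are proved in Appendix D.

**Lemma C.1 (Polynomial surrogate).** *There are absolute constants $\kappa_1,K_1>0$ with the following property. Let $f_c$ be arbitrary real functions and $S(x)=\sum_cf_c(\xi_c^x)$. There is a real polynomial $p$, determined by the reference arrays and of degree at most $B$ in each variable, such that for each $x$ with $\|x\|_\infty\le\kappa_1r/\sqrt\ell$, with probability at least $0.99$:*

1. $|S(x)-p(x)|\le0.01\,|p(x)|$;
2. *$|p(z)|\le K_1\sqrt C\,|p(x)|$ for all complex $z$ with $\|z\|_\infty\le r$;*
3. *if $k=1$, the quadratic Taylor polynomial $\tilde p$ of $p$ at $0$ satisfies $|p(x)-\tilde p(x)|\le K_1\sqrt C\,(|x|/r)^3|p(x)|$.*

**Lemma C.2 (Reflection).** *Let $\Lambda\ge10$, and let $x$ be log-uniform on $\mathcal I=[re^{-2\Lambda},re^{-\Lambda}]$. For a polynomial $p$ of degree at most $n$ and $H,t>0$,*
$$\Pr\Big[p(x)\ne0,\ \sup_{|z|\le r}|p(z)|\le e^H|p(x)|,\ \Big|\log\frac{|p(-x)|}{|p(x)|}\Big|\ge t\Big]\lesssim\frac1t\min\Big\{\frac n\Lambda,\frac H{\Lambda^2}\Big\}.$$

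In each case below we test a scheme on at most four instances in $\mathbb R^2$. If it resolves their margins, it succeeds on all of them with probability at least $0.6$. We show that this probability is below $1/2$ for every fixed seed. Write $S_1,S_2$ for the coordinates of $\sum_cv_c$, and $p_1,p_2$ for their surrogates.

**Two objectives.** Let $\delta=\kappa rC^{-1/6}$ with $\kappa$ small. From a sign $\xi$, form
$$x_1=\tfrac12(\xi-4\delta,\ \delta-\xi),\qquad x_2=\tfrac12(\xi+4\delta,\ \delta+\xi).$$
Test the means $x=\delta t$ for $t=-3,-1,1,3$. They are in the range of Lemma C.1, since $C^{-1/6}\sqrt{\log(eC)}$ is bounded. Here
$$g_1=\tfrac\delta2(t-4,1-t),\quad g_2=\tfrac\delta2(t+4,1+t),\quad(t+1)g_1+(t-1)g_2=\delta(t^2-4,\,0).$$
The four matrices $G/\delta$ are fixed and invertible, so their margins satisfy $\mu(G)\gtrsim\delta$. By the last identity, success forces $S_1$ to have signs $-,+,-,+$ at the four tests.

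If $27K_1\kappa^3\le1/2$, then with probability at least $0.96$, items 1 and 3 give $\tilde p_1$ the same sign as $S_1$ at every test. A quadratic cannot change sign three times. Hence $\varepsilon_2\gtrsim rC^{-1/6}$.

In the remaining cases set $\Lambda=K\psi$ with $K$ large. Since $\ell\le\psi^3$ and $\psi\ge1$, the interval $\mathcal I$ lies in the range of Lemma C.1.

**Three objectives.** From two signs, form
$$x_1=e_1,\qquad x_2=e_2,\qquad x_3=(\xi_1,\xi_2)/\sqrt2 .$$
Draw $a,b$ independently and log-uniformly from $\mathcal I$. Test the means $(a,b)$, $(a,-b)$ and $(-a,b)$. The directions $(1,1)$, $(1,a/2)$ and $(b/2,1)$ show that all three margins are at least $re^{-2\Lambda}/4$.

Define $q(z)=ap_1(a,z)+zp_2(a,z)$. Suppose all tests succeed and Lemma C.1 holds for both coordinates at each test; the latter fails with probability at most $0.06$. Then $p_1,p_2>0$ at all three tests. By item 2,
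$$\sup_{|z|\le r}|q(z)|\le K_1\sqrt C\,\big(ap_1(a,b)+rp_2(a,b)\big)\le K_1\sqrt C\,e^{2\Lambda}q(b).$$
Apply Lemma C.2 with $t=0.01$ to the five polynomials $p_i(a,\cdot)$, $p_i(\cdot,b)$ and $q$, conditioning on the reference arrays and the other variable. Each exceptional probability is
$$\lesssim\min\big\{(B+1)/\Lambda,\ (\log(eC)+\Lambda)/\Lambda^2\big\}\lesssim1/K,$$
and so is at most $0.01$.

Outside these events, changing the sign of $a$ or $b$ changes each $p_i$ by a factor within $e^{\pm0.01}$, and $|q(-b)|\ge e^{-0.01}q(b)$. Put $y=ap_1(a,b)$ and $w=bp_2(a,b)$. Success at $(a,-b)$ gives $aS_1>bS_2$, so $y>0.96w$. Success at $(-a,b)$ gives $w>0.96y$. Therefore
$$|q(-b)|\le|y-w|+0.02(y+w)\le0.06\,q(b),$$
a contradiction. All tests thus succeed with probability at most $0.11$, and $\varepsilon_3\ge re^{-2\Lambda}/4$.

**Four or more objectives.** Let $\eta=e^{-\Lambda}$. Use the columns
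$$\tfrac\xi2(\eta,-1),\qquad\tfrac12(\eta,1),\qquad\tfrac\xi2(1,-\eta),\qquad\tfrac12(1,\eta),$$
repeating one of them if $M>4$. Draw $x$ log-uniformly from $\mathcal I$ and test the means $x$ and $-x$. The directions $e_1$ and $e_2$, respectively, give margins of at least $\eta x/2$.

Success at $x$ forces $|S_2(x)|<\eta S_1(x)$, by the first two columns. Success at $-x$ forces $|S_1(-x)|<\eta S_2(-x)$, by the last two. Unless Lemma C.1 fails, which has probability at most $0.04$, it follows that $p_1(x)$ and $p_2(-x)$ are nonzero and
$$\frac{|p_1(-x)|}{|p_1(x)|}\cdot\frac{|p_2(x)|}{|p_2(-x)|}\le4\eta^2 .$$
One factor is then at most $e^{-\Lambda/2}$. Using item 2, apply Lemma C.2 to $p_1(z)$ and $p_2(-z)$ with $t=\Lambda/2$. This event has probability
$$\lesssim\min\{B/\Lambda^2,\ \log(eC)/\Lambda^3\}\le K^{-2}.$$
Hence $\varepsilon_M\ge re^{-3\Lambda}/2$. ∎

### C.2 Upper Bound for Two Objectives

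Let $s=b^{-1/2}$, $\rho=s/\varepsilon\ge1$ and $\mu(G)\ge\varepsilon$. Define
$$r_j=\|g_j\|+s,\qquad h_j=g_j/r_j,\qquad\bar h=\max_j\|h_j\|,\qquad\delta=\varepsilon/\min_jr_j .$$
Since $\|g_j\|\ge\varepsilon$, we have $\delta\le\bar h\le1$ and $\|h_j\|\ge1/(2\rho)$.

Divide column $j$ of every block by $r_j$. From now on, $u_{ij}$, $\hat u_{ij}$ and $D=D_{12}$ refer to these normalized columns. Rule (1) becomes
$$v=w_1\hat u_{12}+w_2\hat u_{21}+\kappa_0\delta^2(w_3\hat h_1+w_4\hat h_2),\qquad\hat h_j=x^1_j/r_j .$$
The $w_i$ depend only on the pilot. They lie in $[(1+U)^{-3},(1+U)^3]$, where $U=\max_j\|x_j^0-g_j\|/s$. By Lemma B.1(a), $\mathbb Ew_i\gtrsim1$ and $\mathbb Ew_i^2\lesssim1$.

**Bounding the mean.** We claim that
$$\mathbb E\langle h_j,v\rangle\gtrsim m_j:=D+\delta^2\|h_j\|\bar h.\tag{2}$$
If $\langle h_1,h_2\rangle<0$, Lemma B.2 applied to $G$ gives $D\ge\delta^2\bar h^2$. The cubic terms contribute $\gtrsim D$ and the linear term is $O(\kappa_0\delta^2\bar h^2)$. So (2) holds once $\kappa_0$ is fixed small enough.

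Otherwise the mean is $\gtrsim D+\delta^2(\|h_j\|^2+\langle h_1,h_2\rangle)$, which proves (2) if $\|h_j\|=\bar h$. For the other index, $\|h_j\|\bar h=\|h_1\|\|h_2\|\ge\delta^2$. Then either $\langle h_1,h_2\rangle\ge\frac12\|h_1\|\|h_2\|$ or $D\ge\frac34\|h_1\|^2\|h_2\|^2$, and each alternative gives (2).

**Bounding the fluctuations.** The normalized block errors are independent, with columns of $L^2$ norm at most $\rho\delta$. Expand the symmetric trilinear estimators in these errors. The terms of order zero in $\langle h_j,v\rangle$ have $L^2$ norm $O(m_j)$.

By symmetry, the first-order term of $\hat u_{12}$ in a block error $E$ is one third of the derivative $u_{12}'[E]$. Differentiating the first two identities of Lemma B.2 gives
$$\langle h_j,u_{12}'[E]\rangle=\mathbf 1_{\{j=2\}}D'[E]-\langle E_j,u_{12}\rangle .$$
By the other two identities, this is $O(\bar h\sqrt D\max_i\|E_i\|)$. The same holds for $u_{21}$. Using $m_j\ge2\delta(D\|h_j\|\bar h)^{1/2}$ for the first row, we obtain the following bounds up to constants.

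| Term of $\langle h_j,v\rangle$ | $L^2$ norm | Ratio to $m_j$ |
|---|---|---|
| Cubic part, one error | $\bar h\sqrt D\,\rho\delta$ | $\rho^{3/2}$ |
| Cubic part, two errors | $\lVert h_j\rVert\,\bar h\,(\rho\delta)^2$ | $\rho^2$ |
| Cubic part, three errors | $\lVert h_j\rVert(\rho\delta)^3$ | $\rho^3$ |
| Linear part, one error | $\delta^2\lVert h_j\rVert\,\rho\delta$ | $\rho$ |

Chebyshev's inequality now gives $\Pr[\langle g_j,\bar v\rangle\le0]\lesssim\rho^6/C$. Choose $\rho=\kappa C^{1/6}$ if this is at least $1$, and use Lemma B.3 otherwise. ∎

### C.3 Upper Bound for Three or More Objectives

**Lemma C.3 (Conflict-free polynomials).** *Let $\eta=e^{-\Lambda}$ with $\Lambda$ sufficiently large. There is a polynomial direction $V$ of weight $1$ and degree at most $n$ such that $\langle g_j,V(G)\rangle\ge\nu$ for all $j$, whenever $\max_j\|g_j\|\le1$ and $\mu(G)\ge\eta$. Here*
$$n=O(\Lambda),\ \ \nu=e^{-O(\Lambda^2)}\quad(M=3),\qquad n=O(\Lambda^2),\ \ \nu=e^{-O(\Lambda^3)}\quad(M\ge4).$$

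The proof is in Appendix D.3. Run Algorithm 1 with this $V$ and
$$Q=K\big(n+\log(1/\nu)\big),\qquad\sigma=\sqrt{Q/b}.$$
Let $\delta=4M\sqrt{M+1}\,\eta\le1$, and assume $\mu(G)\ge2\delta\sigma$. Let $U\sigma$ be the largest column error among all blocks. Call the pilot *good* if its own column errors are at most $\sigma$. Put $h_j=Wg_j/(2N_j)$, so that $\langle g_j,v\rangle=2N_j\langle h_j,\widehat V\rangle$.

**Step 1: A good pilot enlarges the margin.** We have $\|W\|\le1$, $\|Wx_j^0\|\le N_j$ and $N_j\ge\sigma$. Hence $\|h_j\|\le1$ for a good pilot.

Let $y^*$ attain $\mu(G)$; for a good pilot, $y^*\in\mathcal K$. Let $y^\circ\in\mathcal K$ be the average of the $M$ maximizers that define the $N_j$. Then $\langle x_j^0,y^\circ\rangle\ge N_j/M-\sigma$, and so
$$\langle g_j,y^*+\delta y^\circ\rangle\ge2\delta\sigma+\delta(N_j/M-2\sigma)=\delta N_j/M .$$
Every $y\in\mathcal K$ satisfies $|\langle x_j^0,y\rangle|\le N_j$, and therefore $\|W^{-1}y\|^2\le M+1$. The direction $W^{-1}(y^*+\delta y^\circ)$ thus shows that $[h_1,\dots,h_M]$ has margin at least $\delta/(4M\sqrt{M+1})=\eta$. By Lemma C.3, the conditional mean of $\langle g_j,v\rangle$ given a good pilot is at least $2N_j\nu$.

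**Step 2: The scales are stable.** Suppose the columns of two pilots differ by at most $u\sigma$. Then $y\in\mathcal K$ implies $y/(1+u)\in\mathcal K'$, so
$$N_j\le\sigma+u\sigma+(1+u)(N_j'-\sigma)=(1+u)N_j' .$$
Let $N_j^*$ be the value computed from $G$ itself. Then $N_j\le(1+U)N_j^*$ always, and $2N_j\ge N_j^*$ for a good pilot.

**Step 3: Moments.** The rescaled block columns have norm at most $1+U$, and $\|h_j\|\le(1+U)/2$. Since $V$ has weight $1$,
$$|\langle g_j,v\rangle|\le N_j^*(1+U)^{n+2}.$$
Lemma B.1(a) gives $\Pr[U>u]\le M(n+1)e^{-Qu^2/8}$ for $u\ge1$. For $K$ large, it follows that $\mathbb E(1+U)^{2n+4}\le4^{n+3}$ and $\Pr[U>1]\le\nu^24^{-n-6}$. By Cauchy–Schwarz, bad pilots change the mean by at most $N_j^*\nu/8$. Hence
$$\mathbb E\langle g_j,v\rangle\ge N_j^*\nu/2,\qquad\mathbb E\langle g_j,v\rangle^2\le4^{n+3}(N_j^*)^2.\tag{3}$$

**Final step.** By (3) and Chebyshev's inequality, the scheme resolves $2\delta\sigma$ provided that $B\ge n+1$ and $C\ge K4^n/\nu^2$. When $\psi$ exceeds a constant, both conditions hold with $\Lambda=\kappa\psi$. Then
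$$2\delta\sigma\lesssim e^{-\Lambda}\sqrt{Qn/B}\lesssim\Lambda^{5/2}e^{-\Lambda}B^{-1/2}\lesssim e^{-\Lambda/2}B^{-1/2}.$$
Lemma B.3 covers bounded $\psi$. This completes the proof of Theorem 4.2. ∎

### C.4 Proof of Theorem 4.3

By Chebyshev's inequality, an $\varepsilon$-safe rule resolves $\varepsilon$ for all large $C$. The lower bounds therefore follow from Theorem 4.2.

Rule (1) is bounded because $\hat r_j\ge s$. By (2), it is $\varepsilon$-safe for every $0<\varepsilon\le s$. Algorithm 1 is bounded because $N_j\ge\sigma$. By (3), it is $2\delta\sigma$-safe whenever $B\ge n+1$. This allows $\Lambda=\kappa B$ for $M=3$ and $\Lambda=\kappa\sqrt B$ for $M\ge4$.

Before time $\tau$, each increment of $J_j$ has absolute value at most $\alpha R$. By smoothness, its conditional mean is at least $\alpha m-L\alpha^2R^2/2\ge\alpha m/2$. Summing these increments for $j=1$ gives $\mathbb E\tau\le2\Delta/(\alpha m)$. By Hoeffding's lemma,
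$$\exp\Big(-\frac{m}{\alpha R^2}\big(J_j(\theta_{t\wedge\tau})-J_j(\theta_0)\big)\Big)$$
is a supermartingale. The maximal inequality and a union bound over $j$ give the last claim. ∎

## Appendix D. Utility Lemmas

### D.1 Proof of Lemma C.1

**Choosing a scale.** Let $K_0\ge1$ be a large absolute constant. Put $\varphi_T(y)=\min\{1,y^2/T^2\}$ for $T>0$, and $\varphi_0(y)=\mathbf 1\{y\ne0\}$. With $\xi,\xi'\sim P_0$ independent, define
$$\Phi(T)=\sum_c\mathbb E\,\varphi_T\big(f_c(\xi)-f_c(\xi')\big).$$
If $\Phi(0)\le K_0$, set $T=0$. Otherwise choose $T>0$ with $\Phi(T)=K_0$, which is possible because $\Phi$ is continuous and tends to $0$.

By averaging over $\xi'$, there are numbers $a_c$ such that $\phi_c=\varphi_T(f_c-a_c)$ satisfies $\sum_c\mathbb E_0\phi_c\le K_0$. Let $Y_c=(f_c-a_c)\mathbf 1\{|f_c-a_c|\le T\}$, so that $Y_c^2\le T^2\phi_c$.

**The polynomial.** Let $\mathcal L_z(\xi)=\prod_{i,l}(1+z_i\xi_{il})$. For real $z\in[-1,1]^k$, this is the density of $P_z$ with respect to $P_0$. Define
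$$F(z)=\sum_c\mathbb E_0\big[Y_c(\mathcal L_z-1)\big],\qquad p(z)=\sum_cf_c(\xi_c)+F(z).$$
We have $\sum_c\|Y_c\|_2\le T\sqrt{CK_0}$ and $\|\mathcal L_z\|_2^2=\prod_i(1+|z_i|^2)^B$. Thus
$$|F(z)|\le eT\sqrt{CK_0}\qquad(\|z\|_\infty\le r).\tag{4}$$
For $k=1$ and $|x|\le r$, the terms of $\mathcal L_x$ of degree at least three have squared norm $\sum_{i\ge3}\binom Bix^{2i}\le(|x|/r)^6$. Thus
$$|p(x)-\tilde p(x)|\le T\sqrt{CK_0}\,(|x|/r)^3.\tag{5}$$
By (4) and (5), all three items hold on the event that $|p(x)|\ge T$ and $|S(x)-p(x)|\le T/100$. For $K_0$ large, Lemma B.1(c) shows that $|p(x)|<T$ has probability at most $1/200$.

**The coupling error.** Let $\omega=\sum_c\mathbb E_0[\phi_c|\mathcal L_x-1|]$ and take $\kappa_1\le1$. We claim that $\omega\lesssim K_0\kappa_1$.

If $\ell=B$, this follows from $|\mathcal L_x-1|\le(1+\kappa_1/B)^{2B}-1$. Otherwise $\ell=\log(eC)$, and Lemma B.1(b) gives
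$$\|\mathcal L_x-1\|_{2\ell}^2\le(1+2\ell\|x\|_\infty^2)^{2B}-1\lesssim\kappa_1^2 .$$
Hölder's inequality over the pairs $(c,\xi)$, with $0\le\phi_c\le1$, then gives
$$\omega\le K_0\,C^{1/(2\ell)}\|\mathcal L_x-1\|_{2\ell}\lesssim K_0\kappa_1 .$$

Under the maximal coupling,
$$\sum_c\mathbb E\big[(\phi_c(\xi_c)+\phi_c(\xi_c^x))\,\mathbf 1\{\xi_c\ne\xi_c^x\}\big]=\omega .$$
So, except with probability $\omega$, no client whose two arrays differ has $|f_c-a_c|>T$ at either array. On that event,
$$S(x)-p(x)=\sum_c\big(Y_c(\xi_c^x)-Y_c(\xi_c)\big)-F(x).$$
Unconditionally, the right side has mean zero and variance at most $2T^2\omega$. By Chebyshev's inequality, $|S(x)-p(x)|>T/100$ has probability $O(\omega)$; when $T=0$, the right side vanishes identically. Taking $\kappa_1$ small makes this probability at most $1/200$. ∎

### D.2 Proof of Lemma C.2

Rescale so that $r=1$. For every complex $z$,
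$$\mathbb E\Big|\log\frac{|x+z|}{|x-z|}\Big|\le\frac1\Lambda\int_0^\infty\log\frac{y+|z|}{\big|y-|z|\big|}\,\frac{dy}y\le\frac{\pi^2}{2\Lambda}.\tag{6}$$
Summing (6) over the roots of $p$ and applying Markov's inequality gives the first bound.

For the second bound, we may assume that some $x_0\in\mathcal I$ satisfies the first two conditions of the event. Normalize $\sup_{|z|\le1}|p|=1$. Let $z_1,\dots,z_N$ be the roots of modulus at most $\rho=e^{-\Lambda/2}$, and write
$$p(z)=h(z)\prod_{i\le N}\frac{z-z_i}{1-\bar z_iz}.$$
By the maximum principle, $|h|\le1$ on the unit disc. At $x_0$, each factor of the product has modulus at most $3\rho\le e^{-\Lambda/4}$. Since $|p(x_0)|\ge e^{-H}$, we get $N\le4H/\Lambda$ and $-\log|h(x_0)|\le H$.

The function $-\log|h|$ is nonnegative and harmonic on $|z|<\rho$, and $\mathcal I\subset[0,\rho^2]$. Harnack's inequality gives $\big|\log|h(-x)/h(x)|\big|\lesssim H\rho$ on $\mathcal I$. The denominators contribute $O(N\rho)$ to the log-ratio. By (6), the numerators contribute $O(N/\Lambda)$ in expectation. The total is $O(H/\Lambda^2)$, and Markov's inequality finishes the proof. ∎

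### D.3 Proof of Lemma C.3

**Four or more objectives.** We combine the candidate solutions of regularized MGDA using rational sign tests.

Let $\beta=\eta^2/2$. For nonempty $A\subseteq[M]$, let $\lambda^A=\operatorname{adj}(\Gamma_{AA}+\beta I)\mathbf 1$, padded with zeros. Let $\lambda^*$ minimize $\lambda^\top(\Gamma+\beta I)\lambda$ on $\Delta_M$, with value $\zeta\ge\eta^2$ and support $A^*$. The optimality conditions state that $(\Gamma+\beta I)\lambda^*\ge\zeta\mathbf 1$, with equality on $A^*$. Hence
$$\lambda^{A^*}=\det(\Gamma_{A^*A^*}+\beta I)\,\lambda^*/\zeta,\qquad(\Gamma\lambda^{A^*})_j\ge\beta^M\,\frac{\zeta-\beta}\zeta\ge\frac{\beta^M}2 .$$
Set $V_A=\kappa G\lambda^A$, with $\kappa$ chosen so that every $V_A$ has weight at most $1$. Then $q_{A,j}=\langle g_j,V_A\rangle\in[-1,1]$, and $q_{A^*,j}\ge t:=\kappa\beta^M/2$ for all $j$.

With $k=\lceil\log_2(1/t)\rceil=O(\Lambda)$, define
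$$P(y)=\prod_{i=0}^k(y+2^{-i})^k,\qquad\chi(y)=\frac{P(y)^2}{P(y)^2+P(-y)^2}\in[0,1].$$
For $y\ge0$ we have $\chi(y)\ge1/2$. For $y\in[t,2]$, some $2^{-i}$ lies in $[y/2,y]$. Therefore $|P(-y)|\le3^{-k}P(y)$ and $\chi(-y)\le t^3$. The rational direction
$$\widetilde V=\sum_AV_A\prod_j\chi(q_{A,j}-t)$$
thus satisfies $\langle g_j,\widetilde V\rangle\ge2^{-M}t-2^Mt^3\ge t^2$.

It has at most $M2^M$ denominators, each at least $P(0)^2=e^{-O(k^3)}$. Multiplying by their product gives a polynomial direction of degree $O(k^2)$ and weight $e^{O(k^2)}$. Dividing by that weight proves the claim.

**Three objectives.** To save a factor $\Lambda$ in the degree, we need only a constant-factor approximation of $y^{-1/2}$. Let $t=\eta^{71}$, $N=\lceil4\log(1/t)\rceil+16$, and
$$f(y)=\frac17\sum_{|i|\le N}\frac{e^{i/4}}{y+e^{i/2}},\qquad\text{so that}\qquad af(a^2)=\frac1{14}\sum_{|i|\le N}\operatorname{sech}(\log a-i/4).$$
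The function $\operatorname{sech}$ is unimodal, with maximum $1$ and integral $\pi$. So the last sum, extended over all integers, lies in $[4\pi-1,4\pi+1]$. For $a\in[t,1]$, the omitted terms total less than $1$. Hence
$$0\le af(a^2)\le1\ \text{ on }[0,1],\qquad af(a^2)\ge\tfrac34\ \text{ on }[t,1].\tag{7}$$

Let $Z=\operatorname{adj}\Gamma$, which is positive semidefinite. Put $a_j=\sqrt{Z_{jj}}\le1$, $\Pi=a_1a_2a_3$ and $f_j=f(Z_{jj})$. Define
$$V_1=\sum_{i\ne j}u_{ij}+\eta^6\sum_jg_j,\qquad V_2=\sum_{i\ne j}Z_{ii}Z_{jj}f_j\,u_{ij}+\frac3{\eta^2t^2}\,GZ\mathbf 1 ,$$
where the sums over $i\ne j$ run over ordered pairs. The direction $V_1$ handles a nearly parallel pair of gradients, and $V_2$ handles all other configurations.

*Claim 1. We have $\langle g_j,V_2\rangle\ge\Pi^2/2$ if $\Pi\ge t$, and $\langle g_j,V_2\rangle\ge-2t$ otherwise.*

For $\{i,j,l\}=\{1,2,3\}$, the inner products of $u_{ij}$ with $g_i,g_j,g_l$ are $0$, $Z_{ll}$ and $-Z_{jl}$. Consequently,
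$$\langle g_j,V_2\rangle=Z_{ii}Z_{ll}\big(2Z_{jj}f_j-Z_{ji}f_i-Z_{jl}f_l\big)+\frac{3\det\Gamma}{\eta^2t^2}.$$
Since $|Z_{ji}|\le a_ja_i$, (7) gives $|Z_{ji}|f_i\le a_j$, and likewise for $l$. The first term is therefore at least $-2\Pi$, and the second is nonnegative. This settles the case $\Pi<t$.

Now let $\Pi\ge t$, so that $a_j\ge t$. If $Z_{ji}\le0$ or $Z_{jl}\le0$, the bracket is at least $a_j/2$ by (7), and the claim follows. Otherwise the vector $y=Ze_j$ is positive, so
$$\eta^2Z_{jj}^2\le\eta^2\|y\|_1^2\le y^\top\Gamma y=Z_{jj}\det\Gamma .$$
The second term is then at least $3$, and the total is at least $1$.

*Claim 2. If $\Pi\le\eta^{30}$, then $\langle g_j,V_1\rangle\ge\eta^9$.*

After relabeling, $a_3\le\eta^{10}$. Since $\|g_1\|\ge\eta$, the vector $g_2$ is within $\eta^9$ of the span of $g_1$. Replace it by its projection $sg_1$. This changes each $\langle g_j,V_1\rangle$ by $O(\eta^9)$ and leaves the margin at least $\eta/2$. In particular, $s\ge\eta/2$.

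For the modified matrix, the inner products of $\sum_{i\ne j}u_{ij}$ with the three columns are $(1+s)D_{13}$, $(s+s^2)D_{13}$ and $(1+s^2)D_{13}$. Each is at least $\eta D_{13}/2$. If $\langle g_1,g_3\rangle\ge0$, the linear part of $V_1$ adds at least $\eta^8/4$. Otherwise Lemma B.2 gives $D_{13}\ge\eta^4/16$, so the total is at least $\eta^5/32-3\eta^6\ge\eta^8/4$. Undoing the modification proves the claim for small $\eta$.

Finally, let $\widetilde V=V_2+\eta^{61}V_1$. If $\Pi\ge\eta^{30}$, then $\langle g_j,\widetilde V\rangle\ge\eta^{60}/2-O(\eta^{61})\ge t$. Otherwise $\langle g_j,\widetilde V\rangle\ge\eta^{70}-2t\ge t$. Multiply $\widetilde V$ by
$$\prod_{j=1}^3\prod_{|i|\le N}\big(Z_{jj}+e^{i/2}\big)\ge1 .$$
The result is a polynomial direction of degree $O(N)=O(\Lambda)$ and weight $e^{O(\Lambda^2)}$. Dividing by its weight completes the proof. ∎
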